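\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\propref}[1]{Proposition~\ref{#1}}
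\newcommand{\subsecref}[1]{Subsection~\ref{#1}}
\newcommand{\appref}[1]{Appendix~\ref{#1}}

\title{The Complexity of Interpolation\\ with Lipschitz Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when values, gradients and Hessians prescribed at $N$ points can be interpolated by a function with a Lipschitz Hessian, a question raised by Drori and Shamir~\cite{ds}. We prove that in every dimension, the pairwise Taylor inequalities are sufficient up to a factor $\Ocal(\log^{5/6}N)$ in the Lipschitz constant, and that the interpolant can be kept above the least value of the cubic models. A similar result holds for derivatives of any order. We also show that efficiently checkable conditions must lose something: exact interpolation is coNP-hard, and under the subexponential hardness conjecture for tensor PCA, no polynomial-time test is accurate to within a factor $\log^{c}N$ for $c<1/12$.
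\end{abstract}

\section{Introduction}

An optimization method sees its objective only at finitely many points. Its worst-case behavior is therefore determined by which finite collections of values and derivatives are consistent with some function in the class. Criteria for such consistency are called \emph{interpolation conditions}. For functions with a Lipschitz gradient they are known exactly: one inequality for each pair of points is necessary and sufficient, whatever the dimension~\cite{wells,legruyer,thg}. This fact makes the performance estimation technique of Drori and Teboulle~\cite{dt} exact, and it allows one to prove a lower bound by writing down numbers rather than a function. Drori and Shamir~\cite{ds} showed that the interpolant can also be given an optimal lower bound, and used this to prove that stochastic gradient descent (SGD) needs $\Omega(\epsilon^{-4})$ iterations to find an $\epsilon$-stationary point.

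Much less is known for functions with a Lipschitz \emph{Hessian}, although this is the standard class for Newton-type methods~\cite{np} and for improved rates of first-order methods~\cite{fang}. Drori and Shamir point to interpolation conditions as the tool they lack for this class, and leave their existence open. The obvious candidates are the following inequalities~\cite{np}, which hold for the values $f_i$, gradients $\bg_i$ and Hessians $H_i$ at points $\bx_i$ of any function with $\rho$-Lipschitz Hessian:
\begin{equation}\label{eq:np}
\begin{aligned}
\norm{H_j-H_i}&\le \rho\norm{\bx_j-\bx_i},\\
\norm{\bg_j-\bg_i-H_i(\bx_j-\bx_i)}&\le \tfrac{\rho}{2}\norm{\bx_j-\bx_i}^2,\\
\left|f_j-f_i-\langle \bg_i,\bx_j-\bx_i\rangle-\tfrac12(\bx_j-\bx_i)^\top H_i(\bx_j-\bx_i)\right|&\le \tfrac{\rho}{6}\norm{\bx_j-\bx_i}^3.
\end{aligned}
\end{equation}
By Whitney's extension theorem~\cite{whitney,glaeser}, these are sufficient if $\rho$ is multiplied by a factor depending on the dimension $d$. That factor must grow at least as fast as $\sqrt d$ (see Remark~\ref{rem:tight}). In complexity analysis the dimension is usually at least the number of iterations, so a loss of this size changes the exponent of the rate.

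In this paper we show that the loss can be controlled by the number of points $N$ alone, and that it is then very small. We also show that it cannot be removed by any efficiently checkable conditions, under standard complexity assumptions. Our results are as follows:
\begin{itemize}
\item Data at $N$ points that satisfy \eqref{eq:np} have an interpolant with $\Ocal(\rho\log^{5/6}N)$-Lipschitz Hessian, \emph{in any dimension}. The interpolant is bounded from below in the same way as in the first-order theorem of~\cite{ds}, and the result extends to derivatives of every order. See \thmref{thm:main} in \subsecref{subsec:main}.
\item Consequently, for every deterministic method, the pairwise inequalities at the iterates capture the worst case up to a polylogarithmic change in $\rho$. See Corollary~\ref{cor:pep} in \subsecref{subsec:pep}.
\item Deciding whether data can be interpolated with a given $\rho$ is coNP-hard, even if only values and gradients are prescribed. Thus, unless $\mathrm{P}=\mathrm{NP}$, there are no exact conditions that can be checked in polynomial time, whatever their form. See \thmref{thm:exact} in \subsecref{subsec:exact}.
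\item Approximating the best $\rho$ in polynomial time would approximate the norm of a cubic form in subexponential time. Under a standard conjecture on tensor PCA, this excludes any factor $\log^{c}N$ with $c<1/12$. See \thmref{thm:approx} and Corollary~\ref{cor:pca} in \subsecref{subsec:approx}.
\end{itemize}
We do not determine the optimal power of the logarithm. For the conditions \eqref{eq:np} it lies between $1/2$ and $5/6$.

We end this section with the closest earlier work. Rubbens et al.~\cite{rubbens} obtained exact conditions for Lipschitz Hessians in one variable, and state that the multivariate case is open. Zoll and Grimmer~\cite{zoll} give conditions that are tight up to a constant for first-order classes, such as H\"older smooth convex functions. For Whitney's theorem, Chang~\cite{chang} proved that the loss is polynomial in $d$, and Kratsios and Zimmermann~\cite{kratsios} recently gave a closed-form extension, again with dimension-dependent constants. Fefferman and Klartag~\cite{fk} compute the least norm of an interpolant in nearly linear time, for fixed $d$ and up to a factor depending on $d$. Extension with a loss logarithmic in the number of points is classical for Lipschitz maps into normed spaces~\cite{jl,leenaor}. To our knowledge, \thmref{thm:main} is the first result of this type for derivatives of order two or more.

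\section{Setting and Notation}\label{sec:setting}

Vectors are written in bold, $\be_1,\be_2,\dots$ is the standard basis, and $[N]=\{1,\dots,N\}$. Norms of vectors are Euclidean. For the $k$-th derivative we use the operator norm, which by a classical theorem of Banach equals $\norm{D^kf(\bx)}=\sup_{\norm{\bv}=1}|\partial_\bv^kf(\bx)|$.

A \emph{data set of order $p$} consists of distinct points $\bx_1,\dots,\bx_N\in\reals^d$, $N\ge2$, and polynomials $P_1,\dots,P_N$ of degree at most $p$. A function $f\in C^p(\reals^d)$ \emph{interpolates} it if $P_i$ is the Taylor polynomial of $f$ of order $p$ at $\bx_i$, for all $i$. For $p=2$, this amounts to prescribing $(f_i,\bg_i,H_i)$. We call the data \emph{$\rho$-compatible} if
\begin{equation}\label{eq:compat}
|P_i(\bx)-P_j(\bx)|\le\frac{\rho}{(p+1)!}\left(\norm{\bx-\bx_i}^{p+1}+\norm{\bx-\bx_j}^{p+1}\right),\quad\forall i,j\in[N],\ \bx\in\reals^d,
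\end{equation}
and we define the \emph{upper models}
\[
U_i(\bx):=P_i(\bx)+\frac{\rho}{(p+1)!}\norm{\bx-\bx_i}^{p+1}.
\]
If $f$ interpolates the data and $D^pf$ is $\rho$-Lipschitz, then Taylor's theorem gives \eqref{eq:compat}, and also $f\le U_i$ for all $i$. For $p=1$, \eqref{eq:compat} is the exact condition of~\cite{wells,legruyer,thg}. For $p=2$, expanding $P_i-P_j$ around $\bx_j$ shows that \eqref{eq:np} implies
\[
|P_i(\bx)-P_j(\bx)|\le\tfrac\rho6\left(\norm{\bx_i-\bx_j}+\norm{\bx-\bx_j}\right)^3,
\]
so data satisfying \eqref{eq:np} are $27\rho$-compatible.

We write $\delta(\bx):=\min_i\norm{\bx-\bx_i}$. The letter $C$ denotes positive constants that depend only on $p$ and may change from line to line.

\section{Dimension-free interpolation conditions}\label{sec:upper}

In this section we prove that compatibility is nearly sufficient for interpolation, and then apply this to the worst-case analysis of optimization methods.

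\subsection{Sufficiency of the pairwise conditions}\label{subsec:main}

\begin{theorem}\label{thm:main}
Let $p\ge2$, $\rho>0$ and $\kappa_p:=\frac{(p-1)(p+3)}{2(p+1)}$, so that $\kappa_2=5/6$. For any $d$, every $\rho$-compatible data set of order $p$ with $N$ points in $\reals^d$ is interpolated by a function $f$ such that $D^pf$ is $C\rho(\log N)^{\kappa_p}$-Lipschitz and
\[
f(\bx)\ge\min_{i\in[N]}U_i(\bx),\qquad\forall\bx\in\reals^d.
\]
\end{theorem}

In particular, $\inf f\ge\min_i\min_\bx U_i(\bx)$. For $p=1$ the right-hand side is $\min_i(f_i-\norm{\bg_i}^2/(2\rho))$, which is the bound obtained in~\cite{ds}. For $p=2$ it is the least value of the cubic Newton models at the data points.

As in Whitney's proof, we approximate the data separately at each scale and then glue the scales together. The difficulty is in a single scale, say scale $1$. There, we first subtract the polynomial of a nearby ``center''. Within distance $R$ of the center, what remains can be treated as \emph{first-order} data with Lipschitz constant $\Ocal(R^{p-1})$. For such data there is an explicit interpolant built from $N$ affine functions. Because of this structure, Gaussian smoothing with variance about $1/\log N$ per coordinate changes it very little, even though the Gaussian vector has a huge norm. Finally, we average over a random choice of center. A larger $R$ makes this average smoother but the first-order problem harder, and balancing the two gives $\kappa_p$.

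Two ingredients are borrowed. The first-order interpolant is a variant of those in~\cite{wells,drori,ds}, and averaging over a random partition is the method of Lee and Naor~\cite{leenaor} for Lipschitz extension.

Throughout the section, we let
\[
\lambda:=\sqrt{\log(2N)}\ge1,\qquad R:=\lambda^{2/(p+1)},\qquad\mu:=\lambda/R,\qquad\bZ\sim\mathcal N(\mathbf 0,\lambda^{-2}I_d).
\]
Since $\mu=\lambda^{(p-1)/(p+1)}$, we have $R,\mu\ge1$ and
\begin{equation}\label{eq:params}
\lambda^{k-2}\le\mu^k\quad(2\le k\le p+1),\qquad R^{p-1}\mu^{p+1}=\lambda^{2\kappa_p}.
\end{equation}
We need two technical lemmas, which are proved in \appref{sec:proofs}.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] If $\phi$ is bounded and measurable and $s>0$, then $\Phi(\bx):=\E\phi(\bx+s\bZ)$ is smooth, and $\norm{D^k\Phi(\bx)}\le\sqrt{k!}\,(\lambda/s)^k\left(\E\phi(\bx+s\bZ)^2\right)^{1/2}$ for all $k\ge0$.
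\item[(b)] If $\Gamma$ is the maximum of $|\langle\bu,\bZ\rangle|$ over a set of at most $N^2$ unit vectors $\bu$ (zero if the set is empty), then $\E\Gamma^2\le C$ and $\E[\Gamma^{2p+2}\mathbf 1_{\Gamma>4}]\le Ce^{-\lambda^2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:first}
Let $I\subseteq[N]$ be nonempty, and let $\{\ell_i\}_{i\in I}$ be affine functions with
\[
|\ell_i(\bx)-\ell_j(\bx)|\le\norm{\bx-\bx_i}^2+\norm{\bx-\bx_j}^2,\qquad\forall i,j\in I,\ \bx\in\reals^d.
\]
Then there is $W\in C^\infty(\reals^d)$ such that for all $\bx$, all $i\in I$ and $2\le k\le p+1$,
\[
|(W-\ell_i)(\bx)|+\norm{\nabla(W-\ell_i)(\bx)}\le C(1+\norm{\bx-\bx_i}^2),\qquad\norm{D^kW(\bx)}\le C\lambda^{k-2}.
\]
If $I=[N]$ and all $\ell_i$ are zero, then in addition $\delta^2-C\le W\le2\delta^2$.
\end{lemma}

The last part provides cutoff functions. Let $W_0$ be the function it describes, and fix a smooth $\chi:\reals\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Then $\chi\circ W_0$ equals $1$ where $\delta\le1$, and vanishes where $\delta\ge K$, for a constant $K\ge1$ which we now fix. Where $\delta\le K$, we have $\norm{D^kW_0}\le C\mu^k$ for $k\le p+1$ by \eqref{eq:params}, and the chain rule gives the same bound for $\chi\circ W_0$. Applying this to the points $\bx_i/r$ and rescaling, we get for each $r>0$ a smooth $\theta_r$ with
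\begin{equation}\label{eq:cutoff}
\theta_r=1\text{ on }\{\delta\le r\},\quad\theta_r=0\text{ on }\{\delta\ge Kr\},\quad\norm{D^k\theta_r}\le C(\mu/r)^k\quad(0\le k\le p+1).
\end{equation}
The next proposition treats a single scale.

\begin{proposition}\label{prop:scale}
Suppose that \eqref{eq:compat} holds with $\rho=(p+1)!$. For every $r>0$ there is $G_r\in C^\infty(\reals^d)$ such that whenever $\norm{\bx-\bx_i}\le Kr$,
\begin{equation}\label{eq:scale}
\norm{D^k(G_r-P_i)(\bx)}\le CR^{p-1}\mu^kr^{p+1-k},\qquad0\le k\le p+1.
\end{equation}
\end{proposition}

\begin{proof}
Replacing $\bx_i$ by $\bx_i/r$ and $P_i$ by $r^{-p-1}P_i(r\,\cdot)$ preserves \eqref{eq:compat}, so we may assume $r=1$.

For a polynomial $P$ of degree at most $p$ and any $s>0$, Markov's inequality on lines through $\bx$ gives $\norm{D^kP(\bx)}\le Cs^{-k}\sup_{\norm{\by-\bx}\le s}|P(\by)|$. Together with \eqref{eq:compat}, this yields
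\begin{equation}\label{eq:markov}
\norm{D^k(P_i-P_j)(\bx)}\le C\left(\norm{\bx-\bx_i}+\norm{\bx-\bx_j}\right)^{p+1-k},\qquad0\le k\le p+1.
\end{equation}

\emph{An approximation for each center.} Let $B:=2K+8$. Fix $c\in[N]$, and set $I_c:=\{i:\norm{\bx_i-\bx_c}\le BR\}$. For $i\in I_c$, let $\ell_i$ be the first-order Taylor polynomial of $P_i-P_c$ at $\bx_i$. By \eqref{eq:markov}, on the ball of radius $(B+K)R$ around $\bx_c$,
\begin{equation}\label{eq:second}
\norm{D^k(P_i-P_c)}\le CR^{p-1},\qquad i\in I_c,\ 2\le k\le p+1.
\end{equation}
Take $i,j\in I_c$ and let $s:=\norm{\bx_i-\bx_j}\le2BR$. At $\bx_j$, the function $\ell_i-\ell_j$ has the same value and gradient as
\[
\bigl(\ell_i-(P_i-P_c)\bigr)+(P_i-P_j).
\]
Using \eqref{eq:second} for the first term and \eqref{eq:markov} for the second, this value is at most $CR^{p-1}s^2$ in absolute value, and this gradient has norm at most $CR^{p-1}s$. Hence, for all $\bx$,
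\[
|\ell_i(\bx)-\ell_j(\bx)|\le CR^{p-1}\left(s^2+s\norm{\bx-\bx_j}\right)\le CR^{p-1}\left(\norm{\bx-\bx_i}^2+\norm{\bx-\bx_j}^2\right).
\]
Divide the $\ell_i$ by the last factor $CR^{p-1}$, apply \lemref{lem:first}, and multiply back. Call the result $W_c$, and let $F_c:=P_c+W_c$.

Suppose that $\norm{\bx-\bx_i}\le K$ and $0\le k\le p+1$. If $i\in I_c$, write
\[
F_c-P_i=(W_c-\ell_i)-(P_i-P_c-\ell_i).
\]
\lemref{lem:first} and \eqref{eq:params} bound the first term. The second vanishes to first order at $\bx_i$, so \eqref{eq:second} bounds all its derivatives at $\bx$. We get
\begin{equation}\label{eq:good}
\norm{D^k(F_c-P_i)(\bx)}\le CR^{p-1}\mu^k.
\end{equation}
If $i\notin I_c$, write $F_c-P_i=W_c+(P_c-P_i)$. Since $c\in I_c$ and $\ell_c=0$, \lemref{lem:first} and \eqref{eq:markov} give
\begin{equation}\label{eq:crude}
\norm{D^k(F_c-P_i)(\bx)}\le CR^{p-1}\mu^k\left(1+\norm{\bx-\bx_c}\right)^{p+1}.
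\end{equation}

\emph{Averaging over the center.} Let $c(\by)$ be the least index of a data point nearest to $\by$, and define
\[
\pi_c(\bx):=\Pr\bigl(c(\bx+R\bZ)=c\bigr),\qquad G_1(\bx):=\sum_{c\in[N]}\pi_c(\bx)F_c(\bx).
\]
The functions $\pi_c$ are smooth by \lemref{lem:gauss}(a), and they sum to $1$.

Fix $i$ and $\bx$ with $\norm{\bx-\bx_i}\le K$, and a unit vector $\bv$. Let $\Gamma$ be the maximum of $|\langle\bx_j-\bx_i,\bZ\rangle|/\norm{\bx_j-\bx_i}$ over $j\ne i$. For $c=c(\bx+R\bZ)$, expanding $\norm{\bx+R\bZ-\bx_c}^2\le\norm{\bx+R\bZ-\bx_i}^2$ gives
\[
\norm{\bx-\bx_c}^2-\norm{\bx-\bx_i}^2\le2R\langle\bx_c-\bx_i,\bZ\rangle\le2R\Gamma\left(\norm{\bx-\bx_c}+\norm{\bx-\bx_i}\right),
\]
and so $\norm{\bx-\bx_c}\le K+2R\Gamma$. In particular, $i\in I_c$ when $\Gamma\le4$.

Consider the numbers $a_{k,c}:=\partial_\bv^k(F_c-P_i)(\bx)$. By \eqref{eq:good}, \eqref{eq:crude} and \lemref{lem:gauss}(b),
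\[
\E\,a_{k,c(\bx+R\bZ)}^2\le C(R^{p-1}\mu^k)^2\left(1+R^{2p+2}e^{-\lambda^2}\right)\le C(R^{p-1}\mu^k)^2,
\]
where we used $R^{2p+2}=\lambda^4$. The Leibniz rule gives
\[
\partial_\bv^k(G_1-P_i)(\bx)=\sum_{m=0}^k\binom km\sum_{c\in[N]}a_{k-m,c}\,\partial_\bv^m\pi_c(\bx).
\]
Apply \lemref{lem:gauss}(a) with $s=R$ and $\phi(\by)=a_{k-m,c(\by)}$. It bounds the absolute value of the inner sum by $C\mu^m\cdot R^{p-1}\mu^{k-m}$, which proves \eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of \thmref{thm:main}]
After multiplying the data by a constant, we may assume $\rho=(p+1)!$. For $m\in\mathbb Z$, let $r_m:=2^m$ and $\varphi_m:=\theta_{r_m}-\theta_{r_{m-1}}$. By \eqref{eq:cutoff}, $\varphi_m$ is supported in $\{r_m/2\le\delta\le Kr_m\}$ and satisfies $\norm{D^k\varphi_m}\le C(\mu/r_m)^k$. On $\{\delta>0\}$ the sum $\sum_m\varphi_m$ is locally finite and telescopes to $1$, and each point lies in at most $C$ of the supports. Define $f(\bx_i):=P_i(\bx_i)$, and on $\{\delta>0\}$ let
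\begin{equation}\label{eq:f}
f:=\sum_{m\in\mathbb Z}\left(\varphi_mG_{r_m}+AR^{p-1}r_m^{p+1}\varphi_m^2\right),
\end{equation}
where $A>0$ is chosen next.

Let $\delta(\bx)>0$, and let $\bx_i$ be a data point nearest to $\bx$. If $\bx$ is in the support of $\varphi_m$, then $\delta(\bx)/K\le r_m\le2\delta(\bx)$, and \eqref{eq:scale} applies at $\bx$ with $r=r_m$. Thus
\[
\Bigl|\sum_m\varphi_m(\bx)(G_{r_m}-P_i)(\bx)\Bigr|\le CR^{p-1}\delta(\bx)^{p+1}.
\]
By the Cauchy--Schwarz inequality, $\sum_m\varphi_m(\bx)^2\ge1/C$. Hence, for a large enough $A$ depending only on $p$,
\[
f(\bx)\ge P_i(\bx)+\delta(\bx)^{p+1}=U_i(\bx).
\]
Since also $f(\bx_i)=U_i(\bx_i)$, the lower bound on $f$ follows.

At the same point $\bx$, the Leibniz rule and \eqref{eq:scale} give
\begin{equation}\label{eq:final}
\norm{D^k(f-P_i)(\bx)}\le CR^{p-1}\mu^k\delta(\bx)^{p+1-k},\qquad0\le k\le p+1.
\end{equation}
Near $\bx_i$ we have $\delta(\bx)=\norm{\bx-\bx_i}$. By \eqref{eq:final} and induction on $k\le p$, the derivative $D^k(f-P_i)$ exists at $\bx_i$, vanishes there and is continuous there. So $f\in C^p(\reals^d)$, and $f$ interpolates the data. Finally, \eqref{eq:final} with $k=p+1$ and \eqref{eq:params} show that $\norm{D^{p+1}f}\le C\lambda^{2\kappa_p}\le C(\log N)^{\kappa_p}$ outside a finite set. As $D^pf$ is continuous, it is Lipschitz with this constant.
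\end{proof}

\begin{remark}[Tightness]\label{rem:tight}
The exponent $\kappa_p$ cannot be replaced by any number below $(p-1)/2$. This is a finite-dimensional form of an obstruction going back to Wells~\cite{wells} and to Nemirovskii and Semenov~\cite{ns}, and it follows quickly from Lindeberg's replacement method~\cite{lindeberg}.

The weights $2^{-p}\binom{p+1}{j}$ define one probability distribution on the even $j\in\{0,\dots,p+1\}$ and another on the odd $j$, and the two have the same first $p$ moments. Let $\mathbf X,\mathbf Y\in\reals^d$ have independent coordinates drawn from the first and the second, respectively. Their supports contain $N\le(p+2)^d$ points in total and are at distance at least $\sqrt d$. Prescribe the polynomial $0$ on the support of $\mathbf X$, and the constant $(\sqrt d/2)^{p+1}$ on the support of $\mathbf Y$. These data are $(p+1)!$-compatible. Suppose that $f$ interpolates them and $D^pf$ is $\rho'$-Lipschitz. Replacing one coordinate at a time, and expanding $f$ to order $p$ in that coordinate, gives
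\[
(\sqrt d/2)^{p+1}=\E f(\mathbf Y)-\E f(\mathbf X)\le C\rho'd.
\]
Thus $\rho'\ge d^{(p-1)/2}/C\ge(\log N)^{(p-1)/2}/C$.
\end{remark}

\subsection{Consequences for worst-case analysis}\label{subsec:pep}

Consider a deterministic method that makes $T\ge2$ queries in $\reals^d$. It chooses $\bx_t$ as an arbitrary function of the Taylor polynomials $P_1,\dots,P_{t-1}$ of order $p$ at its earlier queries. It need not use all this information, so first-order methods are included. A \emph{transcript} is any sequence $(\bx_t,P_t)_{t\in[T]}$ that obeys the rule of the method. Fix a performance criterion depending only on the transcript, such as $\min_t\norm{\nabla P_t(\bx_t)}$.

Let $\mathcal E(\rho,\Delta)$ be the supremum of the criterion over runs on functions $f$ with $\rho$-Lipschitz $D^pf$ and $f(\bx_1)-\inf f\le\Delta$. Let $\bar{\mathcal E}(\rho,\Delta)$ be its supremum over all transcripts that satisfy \eqref{eq:compat} and $P_1(\bx_1)-\min_t\min_\bx U_t(\bx)\le\Delta$. The second problem has finitely many variables, and its constraints involve no unknown function.

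\begin{corollary}\label{cor:pep}
For every such method and criterion, and in every dimension,
\[
\mathcal E(\rho,\Delta)\le\bar{\mathcal E}(\rho,\Delta)\le\mathcal E\bigl(C\rho(\log T)^{\kappa_p},\Delta\bigr).
\]
\end{corollary}

\begin{proof}
The first inequality follows from Taylor's theorem. For the second, take a feasible transcript. By \eqref{eq:compat}, repeated queries carry the same polynomial, so we can apply \thmref{thm:main} to the distinct queries. (If there is only one, add a second point with the Taylor polynomial of $U_1$. The function $D^pU_1$ is $C\rho$-Lipschitz, and the upper models with constant $C\rho$ lie above $U_1$.) The interpolant satisfies $f(\bx_1)-\inf f\le\Delta$, and by induction on $t$, the method produces the given transcript when run on $f$.
\end{proof}

In other words, any guarantee that holds for a deterministic method is a consequence of the pairwise inequalities and the upper models at its iterates, once $\rho$ is reduced by a polylogarithmic factor. For a stochastic method, $N$ counts all reachable points rather than iterations. In the SGD construction of~\cite{ds} there are exponentially many, so the corollary does not cover that instance. Stochastic lower bounds for bounded objectives with Lipschitz Hessians have since been obtained by a direct construction~\cite{arjevani}.

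Analyses of first-order methods usually assume a Lipschitz gradient as well. The two constants can be controlled together, as we show in \appref{sec:proofs}.

\begin{proposition}\label{prop:both}
Consider $\rho$-compatible data of order $2$ with $\norm{H_i}\le L$ for all $i$, where $\rho,L>0$. Suppose that the affine functions $\ell_i(\bx):=f_i+\langle\bg_i,\bx-\bx_i\rangle$ are $L$-compatible data of order $1$. Then there is an interpolant $f$ with $C\rho\log^{5/6}N$-Lipschitz Hessian and $CL\log^{1/3}N$-Lipschitz gradient, such that
\[
f(\bx)\ge\min_{i\in[N]}\min\left\{U_i(\bx),\ \ell_i(\bx)+\tfrac L2\norm{\bx-\bx_i}^2\right\},\qquad\forall\bx\in\reals^d.
\]
\end{proposition}

\section{Lower bounds on general interpolation conditions}\label{sec:lower}

Remark~\ref{rem:tight} concerns one particular family of conditions. It leaves room for better ones, which might involve all the points at once or use auxiliary variables. In this section we take $p=2$ and give lower bounds for every test that runs in polynomial time. Both use data sampled from a cubic form $Q$, that is, a homogeneous polynomial of degree three. We write $\norm Q:=\max_{\norm\bx=1}|Q(\bx)|$, so that the Lipschitz constant of $\nabla^2Q$ is $6\norm Q$.

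\subsection{Hardness of exact interpolation}\label{subsec:exact}

\begin{theorem}\label{thm:exact}
Given rational data $(\bx_i,f_i,\bg_i,H_i)_{i\in[N]}$, with the dimension part of the input, it is coNP-hard to decide whether they are interpolated by a function with $6$-Lipschitz Hessian. The same holds if only $(\bx_i,f_i,\bg_i)_{i\in[N]}$ are prescribed.
\end{theorem}

Computing $\norm Q$ is known to be NP-hard~\cite{nesterov,hl}, and the last step of our proof is that reduction. The obstacle is that an interpolant of finitely many samples of $Q$ need not resemble $Q$. We overcome it by designing $Q$ so that polynomially many samples force every admissible interpolant to equal $Q$ on an open set. Equality spreads along segments, much as in the lamination hulls of the calculus of variations~\cite{muller}.

\begin{lemma}\label{lem:rigid}
Let $f$ have $6$-Lipschitz Hessian, let $Q$ be a cubic form, and let $\bu$ be a unit vector with $|Q(\bu)|=1$ and $\nabla Q(\bu)=3Q(\bu)\bu$. If $f-Q$ and its gradient vanish at both ends of a segment parallel to $\bu$, then they vanish on the whole segment.
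\end{lemma}

\begin{proof}
Replacing $\bu$ by $-\bu$ if needed, assume $Q(\bu)=1$, and write the segment as $\bx+t\bu$, $t\in[0,a]$. Let $e(t):=(f-Q)(\bx+t\bu)$. Then $e''$ is Lipschitz, and $e'''\le6-6=0$ almost everywhere. Since $e$ and $e'$ vanish at $0$ and $a$, integration by parts gives $\int_0^at(a-t)e'''(t)\,dt=0$. So $e'''=0$ almost everywhere, and the boundary conditions imply $e\equiv0$.

Consequently, $M_t:=\nabla^2f(\bx+t\bu)-\nabla^2f(\bx)$ satisfies $\bu^\top M_t\bu=6t$. As $\norm{M_t}\le6t$, this forces $M_t\bu=6t\bu$. By homogeneity, we also have
\[
\left(\nabla^2Q(\bx+t\bu)-\nabla^2Q(\bx)\right)\bu=t\nabla^2Q(\bu)\bu=2t\nabla Q(\bu)=6t\bu.
\]
Therefore $t\mapsto\nabla(f-Q)(\bx+t\bu)$ has a constant derivative. It vanishes at $0$ and $a$, hence on all of $[0,a]$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:exact}]
On $\reals\times\reals^k$, let $\tau(s,\by):=s^3-3s\norm\by^2$. If $s=r\cos\vartheta$ and $\norm\by=r\sin\vartheta$, then $\tau=r^3\cos3\vartheta$. Call a nonzero vector $(s,\by)$ \emph{tight} if $\by=\mathbf 0$ or $\norm\by=\sqrt3|s|$. A tight unit vector $\bu$ has $|\tau(\bu)|=1$ and is an extremum of $\tau$ on the sphere, so $\nabla\tau(\bu)=3\tau(\bu)\bu$.

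Given a trilinear form $B$ on $(\reals^k)^3$, with operator norm $\norm B$, define on $(\reals\times\reals^k)^3$ the cubic form
\[
Q_B:=\tau(s_1,\by_1)+\tau(s_2,\by_2)+\tau(s_3,\by_3)+B(\by_1,\by_2,\by_3).
\]
Let $V:=\{\pm(k+1)\}\times\{\mathbf 0,\be_1,\dots,\be_k\}$. The data are the values and gradients of $Q_B$, with or without its Hessians, at the $8(k+1)^3$ points of $V^3$.

\emph{Step 1: the data can be interpolated if and only if $\norm{Q_B}\le1$.} If $\norm{Q_B}\le1$, then $Q_B$ is an admissible interpolant. Conversely, let $f$ be one, and let $\mathcal S\supseteq V^3$ be the set where $f-Q_B$ and its gradient vanish.

Call a subset of $\reals\times\reals^k$ \emph{saturated} if it contains the segment between any two of its points whose difference is tight. The term $B$ and its gradient vanish at any vector supported in one of the three blocks. So \lemref{lem:rigid} applies to $Q_B$ and any tight direction within a block. It follows that every slice of $\mathcal S$ obtained by fixing two blocks is saturated.

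Let $\Sigma_j$ be the convex hull of $\mathbf 0,\be_1,\dots,\be_j$. We claim that a saturated set containing $V$ contains
\[
\{(s,\by):|s|\le k+1-j,\ \by\in\Sigma_j\},\qquad j=0,\dots,k.
\]
Such a set contains $[-k-1,k+1]\times\{\mathbf 0,\be_1,\dots,\be_k\}$, which covers $j=0$. For the induction step, let $|s|\le k+1-j$ and $\by=(1-\alpha)\by'+\alpha\be_j$, with $\by'\in\Sigma_{j-1}$ and $\alpha\in[0,1]$. Put $h:=\norm{\be_j-\by'}/\sqrt3\in(0,1)$. The points $(s-\alpha h,\by')$ and $(s+(1-\alpha)h,\be_j)$ belong to the set, their difference is tight, and $(s,\by)$ lies between them. This proves the claim.

Applying the claim to each block in turn shows that $\mathcal S$ contains $([-1,1]\times\Sigma_k)^3$. Hence $f=Q_B$ on an open ball, and $6\norm{Q_B}\le6$.

\emph{Step 2: there is an algebraic number $\beta>0$, independent of $k$ and $B$, such that $\norm{Q_B}\le1$ if and only if $\norm B\le\beta$.} Since $Q_B$ is odd, maximizing over the directions of $\by_1,\by_2,\by_3$ gives $\norm{Q_B}=\Psi(\norm B)$, where
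\[
\Psi(b):=\max\Bigl\{\sum_{j=1}^3(s_j^3-3s_jt_j^2)+b\,t_1t_2t_3\ :\ t_j\ge0,\ \sum_{j=1}^3(s_j^2+t_j^2)=1\Bigr\}.
\]
The function $\Psi$ is continuous, nondecreasing and unbounded. Let $r_j:=(s_j^2+t_j^2)^{1/2}$, and suppose that $r_1$ is the largest. Then $r_2,r_3\le2^{-1/2}$, so
\[
1-\sum_jr_j^3=\sum_jr_j^2(1-r_j)\ge(2-\sqrt2)\,r_2r_3\ge\tfrac12t_1t_2t_3.
\]
Thus $\Psi(1/2)\le1$, and $\beta:=\max\{b:\Psi(b)\le1\}\ge1/2$ has the required property. It is defined by a first-order formula with rational coefficients, so it is algebraic by the Tarski--Seidenberg theorem.

\emph{Step 3: reduction from the clique problem.} Take a graph with at most $k$ vertices, between $1$ and $k$ edges, and clique number $\omega$. Let
\[
B_0(\by,\by',\bz):=\frac12\sum_{\text{edges }e=\{a,b\}}z_e\,(y_ay'_b+y_by'_a).
\]
The Motzkin--Straus theorem~\cite{ms} states that the maximum of $\sum_{\text{edges }\{a,b\}}w_aw_b$ over probability vectors $\bw$ is $\frac12(1-\frac1\omega)$. Since $B_0$ is symmetric in $\by$ and $\by'$,
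\[
\norm{B_0}=\max_{\norm\by=1}\Bigl(\sum_{\text{edges }\{a,b\}}y_a^2y_b^2\Bigr)^{1/2}=b_\omega,\qquad\text{where }b_q:=\sqrt{\tfrac12\left(1-\tfrac1q\right)}.
\]
Given $2\le q\le k$, the interval $(\beta/b_{q+1},\beta/b_q)$ has length $\Omega(k^{-2})$. As $\beta$ is a fixed algebraic number, we can find a rational $\gamma$ in this interval in polynomial time. By Steps 1 and 2, the data for $B=\gamma B_0$ can be interpolated if and only if $\omega\le q$, which is coNP-hard to decide.
\end{proof}

\subsection{Hardness of approximate interpolation}\label{subsec:approx}

The argument above relies on exact equality. We now give a robust counterpart. It shows that the norm of a cubic form is determined up to a constant by its samples on a set that is far smaller than a net of the sphere.

\begin{theorem}\label{thm:approx}
Let $Q$ be a cubic form on $\reals^d$, let $m\ge\max\{3,d^{3/4}\}$ be an integer, and let $E:=\{\bx\in\mathbb Z^d:\norm\bx_1\le m\}$. If $f$ has $\rho$-Lipschitz Hessian and $f=Q$ on $E$, then $\rho\ge\norm Q/108$.
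\end{theorem}

\begin{proof}
Choose a unit vector $\bv$ with $Q(\bv)=\norm Q$, and let $\bw:=\bv/\norm\bv_1$ and $a:=m\norm\bw$. Since $d^{-1/2}\le\norm\bw\le1$, we have $a^3\ge m^3d^{-3/2}\ge m$.

Fix $t\in[-1,1]$. Let $\bzeta_1,\dots,\bzeta_m,\sigma_1,\dots,\sigma_m$ be independent, where $\bzeta_i$ equals $\mathrm{sign}(w_j)\be_j$ with probability $|w_j|$, and $\sigma_i\in\{\pm1\}$ has mean $t$. Note that $\E\bzeta_i=\bw$. Define
\[
\mathbf X_t:=\sum_{i=1}^m\sigma_i\bzeta_i\in E,\qquad\mathbf Y:=\sum_{i=1}^m(\bzeta_i-\bw),\qquad S_t:=\sum_{i=1}^m\sigma_i.
\]
The vectors $\sigma_i\bzeta_i$ and $\bzeta_i-\bw+\sigma_i\bw$ have the same mean $t\bw$ and the same second moment matrix $\E\bzeta_i\bzeta_i^\top$. Their norms are at most $1$ and $3$. Replacing the first by the second for one $i$ at a time, and expanding $f$ to second order around the sum of the other terms, gives
\[
|\E f(\mathbf X_t)-\E f(\mathbf Y+S_t\bw)|\le\tfrac{1+27}6\rho m\le5\rho a^3.
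\]
Next, expand $f$ to second order around $\mathbf Y$. The vector $\mathbf Y$ is independent of $S_t$, and its law does not depend on $t$. Moreover, $\E S_t=mt$, $\E S_t^2=m+m(m-1)t^2$ and $\norm{S_t\bw}\le a$. So there is a polynomial $q$ of degree at most two with $|\E f(\mathbf Y+S_t\bw)-q(t)|\le\rho a^3/6$. Since $f=Q$ on $E$, we obtain
\begin{equation}\label{eq:near}
|\E Q(\mathbf X_t)-q(t)|\le6\rho a^3,\qquad\forall t\in[-1,1].
\end{equation}

Finally, expand $Q(\mathbf X_t)$ using the symmetric trilinear form of $Q$. A term with three distinct indices has expectation $t^3Q(\bw)$, and the expectation of any other term is linear in $t$. Hence $\E Q(\mathbf X_t)-q(t)$ is a polynomial of degree at most three, whose coefficient of $t^3$ is
\[
m(m-1)(m-2)\norm\bw^3\norm Q\ge\tfrac29a^3\norm Q.
\]
By Chebyshev's theorem, a monic cubic has absolute value at least $1/4$ somewhere on $[-1,1]$. So \eqref{eq:near} gives $6\rho\ge\norm Q/18$.
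\end{proof}

For a data set of order $2$, let $\rho_*$ be the infimum of the Hessian Lipschitz constants of its interpolants. We say that an algorithm has \emph{factor} $\alpha(N)$ if it always returns a number in $[\rho_*/\alpha(N),\rho_*]$. By \thmref{thm:main}, computing the least $\rho$ in \eqref{eq:np} to constant relative accuracy is a polynomial-time algorithm with factor $\Ocal(\log^{5/6}N)$.

For the converse, let $Q_0(\bx):=\sum_{i,j,k\in[d]}g_{ijk}x_ix_jx_k$ with independent standard Gaussian coefficients, and let $\bv$ be independent and uniform in $\{\pm d^{-1/2}\}^d$. The \emph{subexponential tensor PCA conjecture} asserts that for any $0<\gamma'<\gamma<1$, no algorithm running in time $\exp(\Ocal(d^{\gamma'}))$ distinguishes
\[
Q_0\qquad\text{from}\qquad Q_1:=Q_0+d^{(3-\gamma)/4}\langle\bv,\cdot\rangle^3
\]
with error probability tending to zero. The conjecture is unproved. It matches the best known algorithms~\cite{wem} and the lower bounds for low-degree polynomial tests~\cite{kwb}.

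\begin{corollary}\label{cor:pca}
A polynomial-time algorithm for $\rho_*$ with factor $\alpha(N)$ yields an approximation of $\norm Q$ within a factor $648\,\alpha(N)$, for cubic forms on $\reals^d$ with coefficients of polynomial bit length, in time $\exp(\Ocal(d^{3/4}\log d))$, where $\log N=\Ocal(d^{3/4}\log d)$. Under the subexponential tensor PCA conjecture, no such algorithm has factor $\Ocal(\log^cN)$ for a constant $c<1/12$.
\end{corollary}

\begin{proof}
Take $m=\max\{3,\lceil d^{3/4}\rceil\}$, and sample $Q$ and its first two derivatives on $E$, which has $N\le(2d+1)^m$ points. By \thmref{thm:approx}, $\norm Q/108\le\rho_*\le6\norm Q$. This proves the first statement.

For the second, let $0<c<1/12$ and choose $3/4<\gamma'<\gamma<1-3c$. A standard net argument shows that $\norm{Q_0}\le C\sqrt d$ with probability tending to one, and on this event $\norm{Q_1}\ge d^{(3-\gamma)/4}-C\sqrt d$. Rounding the coefficients to $\Ocal(\log d)$ bits changes these norms by $o(1)$. The ratio of the two bounds is of order $d^{(1-\gamma)/4}$, which grows faster than $(d^{3/4}\log d)^c$. So the algorithm would distinguish $Q_0$ from $Q_1$ in time $\exp(\Ocal(d^{\gamma'}))$.
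\end{proof}

\appendix

\section{Additional Proofs}\label{sec:proofs}

\subsection{Proof of \lemref{lem:gauss}}

For (a), differentiating the Gaussian density gives, for every unit vector $\bv$,
\[
\partial_\bv^k\Phi(\bx)=(\lambda/s)^k\,\E\left[\phi(\bx+s\bZ)\,\mathrm{He}_k(\lambda\langle\bv,\bZ\rangle)\right],
\]
where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. The variable $\lambda\langle\bv,\bZ\rangle$ is standard normal, so $\E\,\mathrm{He}_k(\lambda\langle\bv,\bZ\rangle)^2=k!$. The claim follows from the Cauchy--Schwarz inequality.

For (b), recall that $e^{\lambda^2}=2N$. A union bound gives, for $t\ge4$,
\[
\Pr(\Gamma>t)\le2N^2e^{-\lambda^2t^2/2}\le e^{2\lambda^2-\lambda^2t^2/2}\le e^{-\lambda^2t^2/4}.
\]
Since $\lambda\ge1$, each moment of $\Gamma$ is bounded by a constant depending only on its order. In particular,
\[
\E[\Gamma^{2p+2}\mathbf 1_{\Gamma>4}]\le\left(\E\Gamma^{4p+4}\right)^{1/2}\Pr(\Gamma>4)^{1/2}\le Ce^{-2\lambda^2}.
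\]

\subsection{Proof of \lemref{lem:first}}

For $j\in I$, the function
\[
h_j(\by):=2\norm\by^2-2\norm{\by-\bx_j}^2-\ell_j(\by)
\]
is affine, with gradient $\bb_j=4\bx_j-\nabla\ell_j$. Let $i\ne j$ and $s:=\norm{\bx_i-\bx_j}$. On the sphere of radius $s/2$ around $(\bx_i+\bx_j)/2$, the hypothesis reads $|\ell_i-\ell_j|\le s^2$. Comparing antipodal points gives $\norm{\nabla\ell_i-\nabla\ell_j}\le2s$, and so
\begin{equation}\label{eq:slopes}
\norm{\bb_i-\bb_j}\le6\norm{\bx_i-\bx_j}.
\end{equation}

With $\balpha$ ranging over the probability vectors on $I$, define
\[
h(\by):=\max_{\balpha}\Bigl\{\sum_j\alpha_jh_j(\by)+\frac1{144}\Bigl(\sum_j\alpha_j\norm{\bb_j}^2-\Bigl\|\sum_j\alpha_j\bb_j\Bigr\|^2\Bigr)\Bigr\},
\]
and let
\[
W(\bx):=2\norm\bx^2-\E h(\bx+\bZ).
\]
Maximizing first over the $\balpha$ with $\sum_j\alpha_j\bb_j=\bb$ shows that $h$ is the convex conjugate of $\frac1{144}\norm\bb^2+\psi(\bb)$, where $\psi$ is a polyhedral convex function with compact domain. This sum is $\frac1{72}$-strongly convex, so $\nabla h$ is $72$-Lipschitz. Thus $W$ is smooth, and for any unit vector $\bv$, the weak derivative $\partial_\bv^2h$ is bounded by $72$. Applying \lemref{lem:gauss}(a) to it gives $\norm{D^kW}\le C\lambda^{k-2}$ for $2\le k\le p+1$.

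We turn to the values of $W$. Fix $\bx$ and $i\in I$, and write $\delta_j:=\norm{\bx-\bx_j}$. Since $h_i$ is affine,
\begin{equation}\label{eq:W}
W(\bx)-\ell_i(\bx)=2\delta_i^2-\E\xi,\qquad\text{where }\xi:=(h-h_i)(\bx+\bZ).
\end{equation}
Taking $\balpha$ concentrated on $i$ shows that $\xi\ge0$. The expression multiplying $\frac1{144}$ in the definition of $h$ is a variance, so it is at most $\sum_j\alpha_j\norm{\bb_j-\bb_i}^2$. Let $\Gamma$ be the maximum of $|\langle\bb_j-\bb_i,\bZ\rangle|/\norm{\bb_j-\bb_i}$ over the $j$ with $\bb_j\ne\bb_i$. Then
\begin{equation}\label{eq:xi}
\xi\le\max_{j\in I}\Bigl\{2\delta_i^2-2\delta_j^2+\ell_i(\bx)-\ell_j(\bx)+\Gamma\norm{\bb_j-\bb_i}+\frac1{144}\norm{\bb_j-\bb_i}^2\Bigr\}.
\end{equation}
By \eqref{eq:slopes}, $\norm{\bb_j-\bb_i}\le6(\delta_i+\delta_j)$. Using also the hypothesis on $\ell_i-\ell_j$, we get
\[
\xi\le\max_{j\in I}\left\{\tfrac72\delta_i^2-\tfrac12\delta_j^2+6\Gamma(\delta_i+\delta_j)\right\}\le\tfrac72\delta_i^2+6\Gamma\delta_i+18\Gamma^2.
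\]
Now \lemref{lem:gauss}(b) and \eqref{eq:W} give $|W(\bx)-\ell_i(\bx)|\le C(1+\delta_i^2)$. The bound on the gradient follows, since $\norm{D^2W}\le C$ implies that for every unit vector $\bv$,
\[
|\partial_\bv(W-\ell_i)(\bx)|\le|(W-\ell_i)(\bx+\bv)|+|(W-\ell_i)(\bx)|+C.
\]

Finally, suppose that $I=[N]$ and all $\ell_j$ are zero, and choose $i$ with $\delta_i=\delta(\bx)$. Then $\norm{\bb_j-\bb_i}=4\norm{\bx_j-\bx_i}\le8\delta_j$, so \eqref{eq:xi} gives
\[
\xi\le\max_j\left\{2\delta_i^2-\tfrac32\delta_j^2+8\Gamma\delta_j\right\}\le\max_j\left\{2\delta_i^2-\delta_j^2\right\}+32\Gamma^2=\delta_i^2+32\Gamma^2.
\]
By \eqref{eq:W}, $\delta(\bx)^2-C\le W(\bx)\le2\delta(\bx)^2$.

\subsection{Proof of \propref{prop:both}}

We stop the construction of \thmref{thm:main} at the scale where the first-order condition takes over. After multiplying the data and $L$ by a constant, assume $\rho=6$. Choose $r=2^M$, $M\in\mathbb Z$, with $L/(2R)<r\le L/R$.

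Apply \lemref{lem:first} twice with the points $\bx_i/r$: to the affine functions $\ell_i(r\,\cdot)/(Lr^2)$, obtaining $W$, and to the zero functions, obtaining $W_0$. Choose a constant $A_1$ with $W_0(\bx/r)+A_1\ge1+\delta(\bx)^2/r^2$ for all $\bx$, and let
\[
G(\bx):=Lr^2\bigl(W(\bx/r)+A_2(W_0(\bx/r)+A_1)\bigr).
\]
If the constant $A_2$ is large enough, then for every $\bx$ and any data point $\bx_i$ nearest to it,
\begin{equation}\label{eq:top}
G(\bx)\ge\ell_i(\bx)+\tfrac L2\norm{\bx-\bx_i}^2,\qquad\norm{D^2G(\bx)}\le CL,\qquad\norm{D^3G(\bx)}\le\frac{CL\lambda}r\le CR\lambda.
\end{equation}
Moreover, if $\norm{\bx-\bx_i}\le Kr$ and $0\le k\le3$, then the $k$-th derivatives of $G-\ell_i$ and of $P_i-\ell_i$ at $\bx$ both have norm at most $CL\mu^kr^{2-k}\le CR\mu^kr^{3-k}$. So $G$ satisfies \eqref{eq:scale}.

Define $f$ by \eqref{eq:f}, with $G_{r_M}:=G$ and with $\theta_{r_m}\equiv1$ for $m\ge M$. On $\{\delta\le Kr\}$, the proof of \thmref{thm:main} applies without change. It shows that $f$ interpolates the data, that $f\ge\min_iU_i$ on this set, and that \eqref{eq:final} holds there. In particular, on this set $\norm{D^3f}\le CR\mu^3$ away from the data points, and
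\[
\norm{D^2f}\le L+CR\mu^2r\le CL\mu^2.
\]
On $\{\delta>Kr\}$, the function $f$ is $G$ plus a positive constant, and \eqref{eq:top} applies. Since $R\mu^3=R\lambda=\lambda^{5/3}$ and $\mu^2=\lambda^{2/3}$, the proposition follows.

\end{document}
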